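# The Arithmetic Complexity of Linear-Equality-Constrained Least-Squares Filtering on a Tapped Delay Line

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the number of operations needed to run the linear-equality-constrained least-squares (CLS) filter, and its relaxation by the method of weighting (rCLS), with no approximation and no processing delay. The filter is a prewindowed, soft-started delay line with $L$ taps, the $K$ independent constraints are arbitrary, and arithmetic is exact. Existing algorithms take at least order $KL$ operations per sample. After a one-time set-up, we compute every CLS output in $\mathcal O(K\log^2L+K^{\theta-1})$ operations, where $\theta\in(2,3]$ is any attainable exponent of matrix multiplication, e.g., $2.372$. At the same cost up to logarithmic factors, we obtain the rCLS output for all weights at once. The whole coefficient vector costs $\mathcal O(LK^{\theta-2})$ per sample for CLS and $\tilde{\mathcal O}(LK^{(\theta-1)/2})$ for rCLS with a fixed weight. We also prove lower bounds for $3\le K\le L/2$ in terms of the optimal exponent $\omega$ of matrix multiplication. Every algorithm spends $\Omega(LK^{\omega-1})$ operations on its set-up and first $L$ outputs, and $\Omega(K^{\omega-1})$ per output if the constraints are renewed every $L$ samples. In these two settings, with $L$ polynomial in $K$, the optimal cost per output is $K^{\omega-1+o(1)}$ for both CLS and rCLS.

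## I. INTRODUCTION

ADAPTIVE filters are often required to obey linear equations that encode prior knowledge, such as a prescribed gain at certain frequencies. Frost's stochastic-gradient algorithm [2] enforces such constraints cheaply but adapts slowly. The constrained least-squares (CLS) filter adapts quickly, and much of the literature on it is an effort to reduce its cost.

For $L$ taps and $K$ constraints, the constrained fast least-squares (CFLS) algorithm [3] uses about $3K^2L$ multiplications per sample. Plain rank-one updates reduce this to $\mathcal O(KL)$ in exact arithmetic, which is the best earlier bound known to us for general constraints. Sidelobe-canceler and Householder structures [5], [6] spend at least this order on transforming the input.

Arablouei and Doğançay [4] relaxed the constraints by the method of weighting. They solved the resulting relaxed CLS (rCLS) equations approximately by dichotomous coordinate descent (DCD), with $(2K+3)L$ multiplications per sample. In [1], they tabulated these costs and analyzed the error caused by the relaxation. That work leaves open what the exact filter really costs, and whether relaxing the constraints lowers the cost.

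Without constraints, fast transversal filters exploit the delay line to reach $\mathcal O(L)$ operations [7], [8]. Maouche and Slock [9] reduced the cost further, at the price of a block delay, by accumulating the update matrices of such a filter and applying them with the FFT. Our treatment of the unconstrained quantities combines their idea with the doubling of superfast Schur algorithms [10] and the scheduling of zero-delay convolution [11], [12].

The constraints bring a different obstacle. They involve the inverse of a dense $K\times K$ matrix that receives a dense, data-dependent rank-one update at each sample. For general updates of this kind, quadratic cost is believed to be unavoidable [13], [15]. Faster methods exist when the positions of future updates are announced [14], [15], but an adaptive filter does not know its future input. The rCLS filter looks harder still. Its weight is not forgotten along with the data, so the update has full rank.

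In this paper, we show that the delay line provides the missing look-ahead. For any constraint matrix, the next $T$ update vectors lie in a subspace of dimension $\mathcal O(T)$ that is known before the samples arrive. We keep the restrictions of the inverse to a nested family of these subspaces. For rCLS, we keep them as matrix fractions in the reciprocal of the weight, with total degree at most $K$. Forgetting then amounts to rescaling a variable. Conversely, we embed many independent matrix products in the filtering problem, which gives the lower bound. Table I summarizes the costs under the assumptions of Section III-A.

## II. Algorithms

Let $u_n$ be the input signal, $y_n$ the desired signal, and $\mathbf x_n=[u_n,\dots,u_{n-L+1}]^\top$. With forgetting factor $\lambda$, define

$$\boldsymbol\Phi_n=\lambda\boldsymbol\Phi_{n-1}+\mathbf x_n\mathbf x_n^\top,\qquad \mathbf p_n=\lambda\mathbf p_{n-1}+y_n\mathbf x_n. \tag{1}$$

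Given $\mathbf C\in\mathbb R^{L\times K}$ and $\mathbf f\in\mathbb R^K$, the CLS estimate minimizes $\mathbf w^\top\boldsymbol\Phi_n\mathbf w-2\mathbf p_n^\top\mathbf w$ subject to $\mathbf C^\top\mathbf w=\mathbf f$. The rCLS estimate with weight $\mu>0$ is [1], [4]

$$\mathbf w_n=(\boldsymbol\Phi_n+\mu\mathbf C\mathbf C^\top)^{-1}(\mathbf p_n+\mu\mathbf C\mathbf f). \tag{2}$$

Put $\sigma=1/\mu$ and

$$\mathbf P_n=\boldsymbol\Phi_n^{-1},\quad \mathbf h_n=\mathbf P_n\mathbf p_n,\quad \boldsymbol\Psi_n=\mathbf C^\top\mathbf P_n\mathbf C,\quad \mathbf r_n=\mathbf f-\mathbf C^\top\mathbf h_n .$$

By the matrix inversion lemma, (2) equals

$$\mathbf w_n(\sigma)=\mathbf h_n+\mathbf P_n\mathbf C(\sigma\mathbf I+\boldsymbol\Psi_n)^{-1}\mathbf r_n . \tag{3}$$

At $\sigma=0$, this is the CLS estimate. The filter *output* is

$$\hat y_n(\sigma)=\mathbf x_n^\top\mathbf w_{n-1}(\sigma). \tag{4}$$

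An algorithm has *zero delay* if its $n$th iteration reads $u_n$, issues $\hat y_n$, and then reads $y_n$. If coefficients are requested, it issues $\mathbf w_n$ before reading $u_{n+1}$. Work done before the first iteration is the *set-up*.

The constraints are fixed unless we say otherwise. With *renewed constraints*, time is divided into frames of $L$ samples, and each frame has its own pair $(\mathbf C,\mathbf f)$, supplied one frame ahead. The outputs in a frame are given by (4) with that pair and all data since time one.

## III. Pre-analysis

This section fixes the model, derives the update equations, and arranges them in a schedule that serves both filters.

### A. Assumptions

*A1*: We have $u_n=0$ for $n\le0$. For $n\geq1$, $u_n$ and $y_n$ are arbitrary real numbers. The matrix $\mathbf C$ has rank $K$, where $1\le K<L$.

*A2*: We have $0<\lambda\le1$, $\mathbf p_0=\mathbf 0$, and $\boldsymbol\Phi_0=\delta\,\mathrm{diag}\{1,\lambda^{-1},\dots,\lambda^{1-L}\}$ with $\delta>0$. This is the usual soft start of fast transversal filters.

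*A3*: Algorithms are deterministic. Each addition, subtraction, multiplication, division, or comparison of real numbers is exact and counts as one operation. Constants such as FFT coefficients are available.

We fix $\theta\in(2,3]$ such that $m\times m$ matrices can be multiplied, and hence inverted [20], in $\mathcal O(m^\theta)$ operations. The infimum of such exponents is $\omega$. One may take $\theta=2.372$ [21]. A recent preprint [22] gives $\omega\le9/4$, but no proof below depends on it.

The symbol $\tilde{\mathcal O}$ hides a fixed power of $\log 2K$. Implied constants depend only on the chosen matrix multiplication algorithm. All per-iteration bounds hold at every iteration and for all data.

### B. Recursive Update Equation: Unconstrained Filter

We first recall the fast transversal recursions [7], [8]. Let $\mathbf k_n=\lambda^{-1}\mathbf P_{n-1}\mathbf x_n$ and $\gamma_n=1+\mathbf x_n^\top\mathbf k_n$, with $\boldsymbol\Phi_{-1}=\boldsymbol\Phi_0/\lambda$. Then

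$$\mathbf P_n=\lambda^{-1}\mathbf P_{n-1}-\mathbf k_n\mathbf k_n^\top/\gamma_n,\qquad \mathbf P_n\mathbf x_n=\mathbf k_n/\gamma_n. \tag{5}$$

Let $\bar{\mathbf x}_n$ and $\bar{\boldsymbol\Phi}_n$ be the quantities for $L+1$ taps. By *A1* and *A2*, the leading and trailing $L\times L$ blocks of $\bar{\boldsymbol\Phi}_n$ are $\boldsymbol\Phi_n$ and $\boldsymbol\Phi_{n-1}$. Write the first and last columns of $\bar{\boldsymbol\Phi}_n^{-1}$ as $\mathbf a_n/\alpha_n$ and $\mathbf b_n/\beta_n$, where $\mathbf a_n$ begins with $1$ and $\mathbf b_n$ ends with $1$. Then $\alpha_n,\beta_n>0$, and block inversion gives

$$\bar{\boldsymbol\Phi}_n^{-1}=\begin{bmatrix}0&\\&\mathbf P_{n-1}\end{bmatrix}+\frac{\mathbf a_n\mathbf a_n^\top}{\alpha_n}=\begin{bmatrix}\mathbf P_n&\\&0\end{bmatrix}+\frac{\mathbf b_n\mathbf b_n^\top}{\beta_n}. \tag{6}$$

We identify a vector $[g_0,g_1,\dots]^\top$ with the polynomial $\sum_ig_iz^i$. Setting $\phi_n=\bar{\mathbf x}_n^\top\mathbf a_{n-1}$ and $\psi_n=\bar{\mathbf x}_n^\top\mathbf b_{n-1}$, we have

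$$\begin{aligned}
k_n&=zk_{n-1}+\frac{\phi_na_{n-1}}{\lambda\alpha_{n-1}}-\frac{\psi_nb_{n-1}}{\lambda\beta_{n-1}},&\gamma_n&=\gamma_{n-1}+\frac{\phi_n^2}{\lambda\alpha_{n-1}}-\frac{\psi_n^2}{\lambda\beta_{n-1}},\\
a_n&=a_{n-1}-\phi_nzk_{n-1}/\gamma_{n-1},&\alpha_n&=\lambda\alpha_{n-1}+\phi_n^2/\gamma_{n-1},\\
b_n&=b_{n-1}-\psi_nk_n/\gamma_n,&\beta_n&=\lambda\beta_{n-1}+\psi_n^2/\gamma_n,\\
h_n&=h_{n-1}+(y_n-\mathbf x_n^\top\mathbf h_{n-1})k_n/\gamma_n .
\end{aligned} \tag{7}$$

For the first line, multiply (6) at time $n-1$ by $\bar{\mathbf x}_n/\lambda$, and then by $\bar{\mathbf x}_n^\top$. For the second, the proposed $\mathbf a_n$ begins with $1$, and (1) and (5) show that the last $L$ entries of $\bar{\boldsymbol\Phi}_n\mathbf a_n$ vanish. The scalar follows from $\alpha_n=\mathbf a_n^\top\bar{\boldsymbol\Phi}_n\mathbf a_{n-1}$. The third line follows likewise from the first $L$ entries, and the fourth from (5).

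Collect the four polynomials, all of degree at most $L$, in the row $\mathbf v_n=[a_n,b_n,k_n,h_n]$. Then $\mathbf v_0=[1,z^L,0,0]$, and (7) reads

$$\mathbf v_n=\mathbf v_{n-1}\boldsymbol\Theta_n(z), \tag{8}$$

where $\boldsymbol\Theta_n$ is a $4\times4$ matrix of degree at most one. The product $\boldsymbol\Theta_{t,t+s}=\boldsymbol\Theta_{t+1}\cdots\boldsymbol\Theta_{t+s}$ has degree at most $s$.

Let $[\cdot]_+$ discard negative powers of $z$, and define

$$\mathbf q_t=\Big[\Big(\sum_{i\le t}u_iz^{i-t-1}\Big)\mathbf v_t\Big]_+ . \tag{9}$$

Given $\mathbf v_t$, this involves only the last $L$ inputs. The numbers $\phi_n$, $\psi_n$, and $\mathbf x_n^\top\mathbf h_{n-1}$ are entries of $\mathbf q_{n-1}(0)+u_n\mathbf v_{n-1}(0)$. These constant terms therefore yield $\boldsymbol\Theta_n$ and the new scalars in $\mathcal O(1)$ operations. Only the fourth column of $\boldsymbol\Theta_n$ needs $y_n$.

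Multiplication by $z^{-s}\boldsymbol\Theta_{t,t+s}$ keeps negative powers negative. Hence,

$$\mathbf q_{t+s}=\Big[z^{-s}\Big(\mathbf q_t+\sum_{i=0}^{s-1}u_{t+1+i}z^i\,\mathbf v_t\Big)\boldsymbol\Theta_{t,t+s}\Big]_+ . \tag{10}$$

Finally, pad $\mathbf P_n$ and $\mathbf k_n$ with zeros to size $L+1$, and let $\mathbf Z$ be the down-shift matrix. Substituting $\mathbf P_{n-1}=\lambda(\mathbf P_n+\mathbf k_n\mathbf k_n^\top/\gamma_n)$ in (6) and iterating gives

$$\mathbf P_n=\sum_{j=0}^L\lambda^j\mathbf Z^j\Big(\frac{\mathbf a_n\mathbf a_n^\top}{\alpha_n}-\frac{\mathbf b_n\mathbf b_n^\top}{\beta_n}+\frac{\lambda\mathbf Z\mathbf k_n\mathbf k_n^\top\mathbf Z^\top}{\gamma_n}\Big)(\mathbf Z^\top)^j . \tag{11}$$

Each of the three sums is a product of two Toeplitz matrices and a diagonal matrix. Thus, $\mathbf v_n$ and the three scalars give $\mathbf P_n\mathbf C$ in $\mathcal O(KL\log L)$ operations.

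### C. Recursive Update Equation: Constraints

For a polynomial $g$, put $\langle g\rangle=\mathbf C^\top[g_0,\dots,g_{L-1}]^\top$, and apply this map entrywise to rows. Define the *look-ahead matrix*

$$\mathbf W_{t,T}=\big[\mathbf f,\langle\mathbf v_t\rangle,\langle z\mathbf v_t\rangle,\dots,\langle z^{3T-1}\mathbf v_t\rangle\big]\in\mathbb R^{K\times(12T+1)} .$$

For $c\in\mathbb R$ and a column $\mathbf g\in\mathbb R[z]^4$ of degree below $3T$, let $[c;\mathbf g]$ list $c$ followed by the coefficients of $\mathbf g$. Then

$$\mathbf W_{t,T}[c;\mathbf g]=c\mathbf f+\langle\mathbf v_t\mathbf g\rangle . \tag{12}$$

Write $\mathbf e_i$ for the $i$th unit vector. By (8) and (12),

$$\mathbf r_t=\mathbf W_{t,T}[1;-\mathbf e_4],\qquad \mathbf C^\top\mathbf k_{t+i}=\mathbf W_{t,T}[0;\boldsymbol\Theta_{t,t+i}\mathbf e_3]\quad(0\le i<3T).$$

The vectors $\mathbf C^\top\mathbf k_{t+i}$ are the future updates of $\boldsymbol\Psi_t$. They depend on unseen samples, but they lie in the range of a matrix known at time $t$. We therefore keep only

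$$\begin{aligned}\mathbf F_{t,T}(\sigma)&=\mathbf W_{t,T}^\top(\sigma\mathbf I+\boldsymbol\Psi_t)^{-1}\mathbf W_{t,T},\\ \mathbf Y_{t,T}(\sigma)&=\mathbf P_t\mathbf C(\sigma\mathbf I+\boldsymbol\Psi_t)^{-1}\mathbf W_{t,T}.\end{aligned} \tag{13}$$

The second matrix is needed only when coefficients are requested. Equations (3) and (4) become

$$\begin{aligned}\hat y_n(\sigma)&=\mathbf x_n^\top\mathbf h_{n-1}+\lambda[0;\boldsymbol\Theta_n\mathbf e_3]^\top\mathbf F_{n-1,1}(\sigma)[1;-\mathbf e_4],\\ \mathbf w_n(\sigma)&=\mathbf h_n+\mathbf Y_{n,1}(\sigma)[1;-\mathbf e_4].\end{aligned} \tag{14}$$

We now advance time by $s$, where $0\le s\le3T$, while halving the look-ahead. Write $\mathbf W,\mathbf F,\mathbf Y$ for the matrices with index $(t,2T)$. Let $\mathbf E$ be the matrix of the map $[c;\mathbf g]\mapsto[c;\boldsymbol\Theta_{t,t+s}\mathbf g]$, which takes degrees below $3T$ to degrees below $6T$. By (12),

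$$\mathbf W_{t+s,T}=\mathbf W\mathbf E . \tag{15}$$

For $i=1,\dots,s$, let the $i$th columns of $\mathbf B$ and $\mathbf U$ be $\mathbf k_{t+i}$ and $[0;\boldsymbol\Theta_{t,t+i}\mathbf e_3]$, so that $\mathbf C^\top\mathbf B=\mathbf W\mathbf U$. Put $\boldsymbol\Lambda=\mathrm{diag}\{\lambda^i/\gamma_{t+i}\}$ and $\boldsymbol\Gamma=\mathbf U\boldsymbol\Lambda\mathbf U^\top$. Iterating (5) gives

$$\lambda^s\mathbf P_{t+s}\mathbf C=\mathbf P_t\mathbf C-\mathbf B\boldsymbol\Lambda\mathbf U^\top\mathbf W^\top,\qquad \lambda^s\boldsymbol\Psi_{t+s}=\boldsymbol\Psi_t-\mathbf W\boldsymbol\Gamma\mathbf W^\top . \tag{16}$$

These two identities also hold with $\mathbf W=\mathbf W_{t,T}$ if $s<3T$.

*Lemma 1*: For $\sigma\ge0$ and $\tau=\lambda^s\sigma$, the matrix $\mathbf I-\boldsymbol\Gamma\mathbf F(\tau)$ is nonsingular, and

$$\mathbf F_{t+s,T}(\sigma)=\lambda^s\mathbf E^\top\mathbf F(\tau)\,[\mathbf I-\boldsymbol\Gamma\mathbf F(\tau)]^{-1}\mathbf E, \tag{17}$$

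$$\mathbf Y_{t+s,T}(\sigma)=[\mathbf Y(\tau)-\mathbf B\boldsymbol\Lambda\mathbf U^\top\mathbf F(\tau)]\,[\mathbf I-\boldsymbol\Gamma\mathbf F(\tau)]^{-1}\mathbf E . \tag{18}$$

*Proof*: The matrices $\mathbf M=\tau\mathbf I+\boldsymbol\Psi_t$ and $\mathbf M'=\lambda^s(\sigma\mathbf I+\boldsymbol\Psi_{t+s})$ are positive-definite. By (16), $\mathbf M'=\mathbf M-\mathbf W\boldsymbol\Gamma\mathbf W^\top$, so $\det[\mathbf I-\boldsymbol\Gamma\mathbf F(\tau)]=\det\mathbf M'/\det\mathbf M>0$. Moreover, $\mathbf M'\mathbf M^{-1}\mathbf W=\mathbf W[\mathbf I-\boldsymbol\Gamma\mathbf F(\tau)]$, which gives

$$(\sigma\mathbf I+\boldsymbol\Psi_{t+s})^{-1}\mathbf W=\lambda^s\mathbf M^{-1}\mathbf W[\mathbf I-\boldsymbol\Gamma\mathbf F(\tau)]^{-1}.$$

Substitute this, (15), and (16) in (13). ∎

The matrices $\mathbf E$ and $\mathbf U$ are formed in $\mathcal O(T^2)$ operations by multiplying the $\boldsymbol\Theta_n$ successively, and $\boldsymbol\Gamma$ in $\mathcal O(T^\theta)$. At one value of $\sigma$ and for $T=\mathcal O(L)$, (17) costs $\mathcal O(T^\theta)$ and (18) costs $\mathcal O(LT^{\theta-1})$.

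### D. Schedule

Let $T_K$ and $T_L$ be the least powers of two that are at least $K$ and $L$, respectively. For each *level* $T=1,2,4,\dots,T_L$ and each multiple $t\ge0$ of $T$, the *record* $(t,T)$ consists of:

- *R1*: $\boldsymbol\Theta_{t-T,t}$, if $t>0$;
- *R2*: $\mathbf v_t$ and $\mathbf q_t$ modulo $z^{3T}$;
- *R3*: $\mathbf W_{t,T}$ if $T\ge T_K$, and also $\boldsymbol\Psi_t$ if $T=T_K$;
- *R4*: a representation of $\mathbf F_{t,T}$, if $T\le T_K$.

The two filters differ only in *R4*.

*Lemma 2*: Suppose that *R4* can be computed in $c_T$ operations, from *R3* when $T=T_K$ and through (17) when $T<T_K$. Suppose also that the required value of $\mathbf F_{t,1}$ can be read from it in $\mathcal O(c_1)$ operations. Put

$$p=K\log^2L+K^{\theta-1}+\sum_{T\le T_K}c_T/T ,$$

where the sum is over levels. Then the outputs can be computed with zero delay in $\mathcal O(p)$ operations per iteration, after a set-up of $\mathcal O(Lp)$ operations. This holds for fixed and for renewed constraints.

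*Proof*: We describe the job that builds record $(t,T)$ for $t>0$. Part *R1* is $\boldsymbol\Theta_t$ if $T=1$. Otherwise, it is the product of two *R1* parts of level $T/2$.

If $T=T_L$, part *R2* holds $\mathbf v_t$ in full. We compute $\mathbf v_t=\mathbf v_{t-T}\boldsymbol\Theta_{t-T,t}$, and then $\mathbf q_t$ and $\mathbf W_{t,T}$ from their definitions. This takes $\mathcal O(K)$ convolutions of length $\mathcal O(T)$.

If $T<T_L$, we use the *parent* record $(t^-,2T)$, where

$$t^-=\max\{0,\;2T(\lfloor t/(2T)\rfloor-1)\}.$$

Then $s=t-t^-\in\{T,2T,3T\}$, and $\boldsymbol\Theta_{t^-,t}$ is a product of at most three *R1* parts of level $T$. Since $s+3T\le6T$, the parent holds enough coefficients to give *R2* by (8) and (10). If $T\ge T_K$, (15) gives $\mathbf W_{t,T}$, each row by $\mathcal O(1)$ convolutions of length $\mathcal O(T)$.

If $T=T_K$, we also obtain $\boldsymbol\Psi_t$ from record $(t-T,T)$ by (16), in $\mathcal O(K^\theta)$ operations. Lastly, if $T\le T_K$, we compute *R4*.

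We run this job in equal slices of its cost bound at the ends of iterations $t+\lfloor T/2\rfloor,\dots,t+T-1$. Everything it needs is ready when it starts:

- it uses no sample after time $t$;
- for $T>1$, record $(t,T/2)$ is complete by iteration $t+T/2-1$;
- the parent and the earlier records of level $T$ are complete by iteration $t-1$, or come from the set-up.

In particular, record $(n-1,1)$ is complete before $u_n$ arrives. It supplies the constant terms needed for $\boldsymbol\Theta_n$, and the output through (14).

At most one job per level is active at a time. An iteration therefore costs at most a constant times

$$\sum_{T\le T_L}K\log 2T+K^{\theta-1}+\sum_{T\le T_K}c_T/T=\mathcal O(p).$$

We retain only $\mathcal O(1)$ records per level and the last $\mathcal O(L)$ samples, scalars $\gamma_n$, and matrices $\boldsymbol\Theta_n$.

The set-up can be done at any time $t_0$ for which $\mathbf v_{t_0}$, the three scalars, and the last $L$ inputs are known. We compute $\mathbf P_{t_0}\mathbf C$ by (11), and $\boldsymbol\Psi_{t_0}$ in $\mathcal O(LK^{\theta-1})$ further operations. We build the top record from the definitions and the others with $s=0$. The total is $\mathcal O(Lp)$. The schedule then counts time from $t_0$.

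For renewed constraints, start a new copy of the algorithm at the time $t_0$ that lies one frame before its constraints take effect. The running copy provides $\mathbf v_{t_0}$: multiply the $\mathbf v_t$ of its latest complete top record by the $\mathcal O(L)$ later matrices $\boldsymbol\Theta_n$. A balanced product tree does this in $\mathcal O(L\log^2L)$ operations. We spread this work and the set-up over the first half of the frame. In the second half, the new copy processes two buffered samples per iteration, and so it has caught up when it is needed. At most two copies are active at once. ∎

## IV. Complexity of rCLS

In this section, we treat $\sigma$ as an indeterminate. The reason is that (17) needs the parent at $\lambda^s\sigma$, so a record of level $T$ is eventually needed at order $T$ different arguments. Storing all these values would take order $T^3$ numbers. A matrix fraction needs only $\mathcal O(TK)$.

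### A. Matrix Fractions

Let $\mathbf d$ be a vector of nonnegative integers with sum $|\mathbf d|$. A polynomial matrix is *bounded by* $\mathbf d$ if its $j$th column has degree at most $d_j$. The $\mathbf d$*-degree* of a polynomial column $\mathbf g$ is $\max_i(\deg g_i+d_i)$.

We use the following results of Zhou, Labahn, and Storjohann [16, Theorems 3.4, 3.7, and 4.1], also stated in [17, Theorems 2.1 and 2.5 and the proof of Proposition 3.3]. Let an $m\times m_1$ polynomial matrix of rank $m$, with $m_1=\mathcal O(m)$, be bounded by $\mathbf d$, where $|\mathbf d|\le K$.

- A basis of its right kernel over the polynomial ring, whose $\mathbf d$-degrees sum to at most $K$, can be computed deterministically in $\tilde{\mathcal O}(m^\theta\lceil K/m\rceil)$ operations.
- Any $m\times m_1$ matrix bounded by $\mathbf d$ can be multiplied by this basis at the same cost.

We apply these results only with $m=\mathcal O(K)$.

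Call $\mathbf H\mathbf D^{-1}$ an *admissible fraction* if $\mathbf H$ and $\mathbf D$ are polynomial matrices in $\sigma$, both are bounded by a given $\mathbf d$ with $|\mathbf d|\le K$, and $\mathbf D(\sigma)$ is nonsingular for every $\sigma\ge0$. Our use of kernel bases to shrink such fractions is modeled on the determinant algorithm of [17].

*Lemma 3*: Let $\mathbf H\mathbf D^{-1}$ be an admissible $\ell\times m$ fraction with $m=\mathcal O(K)$. Let $\mathbf E$ be any constant $m\times m'$ matrix with $m'=\mathcal O(m)$. Then an admissible fraction for $\mathbf H\mathbf D^{-1}\mathbf E$ can be computed in $\tilde{\mathcal O}((\ell+m)m^{\theta-2}K)$ operations.

*Proof*: The matrix $[\mathbf D,-\mathbf E]$ has rank $m$ and is bounded by $(\mathbf d,\mathbf 0)$. Compute a kernel basis as above. It has $m'$ columns. Call its upper $m$ rows $\mathbf A$ and its lower $m'$ rows $\mathbf D'$, so that $\mathbf D\mathbf A=\mathbf E\mathbf D'$. Let $\mathbf d'$ list its $(\mathbf d,\mathbf 0)$-degrees. Then $|\mathbf d'|\le K$, and both $\mathbf D'$ and $\mathbf H'=\mathbf H\mathbf A$ are bounded by $\mathbf d'$.

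Suppose that $\mathbf D'(\sigma_0)\mathbf g=\mathbf 0$ for some $\sigma_0\ge0$ and constant $\mathbf g\ne\mathbf 0$. Since $\mathbf D(\sigma_0)$ is nonsingular, $\mathbf A(\sigma_0)\mathbf g=\mathbf 0$ as well. The basis times $\mathbf g/(\sigma-\sigma_0)$ is then a polynomial kernel vector whose unique coordinates in the basis are not polynomial. This is impossible.

Hence, $\mathbf H'\mathbf D'^{-1}$ is admissible, and it equals $\mathbf H\mathbf D^{-1}\mathbf E$. Forming $\mathbf H\mathbf A$ in blocks of $m$ rows gives the stated cost. ∎

### B. Output

*Theorem 1*: Under *A1*–*A3*, the rCLS output can be computed with zero delay in

$$\mathcal O(K\log^2L)+\tilde{\mathcal O}(K^{\theta-1})$$

operations per iteration, for fixed or renewed constraints. The set-up costs $\mathcal O(L)$ times this bound. Each output is obtained as a rational function of $\sigma=1/\mu$ that can be evaluated at any $\mu\in(0,\infty]$ in $\mathcal O(K)$ operations. In particular, the weight may be chosen anew at every sample.

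*Proof*: Let *R4* be an admissible fraction $\mathbf F_{t,T}=\mathbf N\mathbf D^{-1}$.

At level $T_K$, the fraction $\mathbf W_{t,T}^\top(\sigma\mathbf I+\boldsymbol\Psi_t)^{-1}$ is admissible with $\mathbf d=(1,\dots,1)$. Apply Lemma 3 with $\mathbf E=\mathbf W_{t,T}$.

At a lower level, take the parent's $\mathbf N$ and $\mathbf D$ and replace their argument by $\lambda^s\sigma$. This preserves admissibility. Since $\mathbf D-\boldsymbol\Gamma\mathbf N=(\mathbf I-\boldsymbol\Gamma\mathbf F)\mathbf D$, (17) becomes

$$\mathbf F_{t+s,T}=(\lambda^s\mathbf E^\top\mathbf N)(\mathbf D-\boldsymbol\Gamma\mathbf N)^{-1}\mathbf E . \tag{19}$$

Left multiplication by a constant matrix does not raise column degrees. By Lemma 1, the denominator in (19) is nonsingular for $\sigma\ge0$. Thus, Lemma 3 applies with $m=24T+1$. The matrices $\mathbf N$ and $\mathbf D$ have at most $K+m$ coefficient columns each, so forming the numerator and denominator in (19) costs $\mathcal O(T^{\theta-1}K)$.

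In both cases, $c_T=\tilde{\mathcal O}(T^{\theta-1}K)$, and hence $\sum c_T/T=\tilde{\mathcal O}(K^{\theta-1})$. At level one, $\mathbf N$ and $\mathbf D$ are $13\times13$ matrices of degree at most $K$, and $\mathbf D(\sigma)$ is nonsingular for $\sigma\geq0$. Horner's rule therefore evaluates the output in (14) in $\mathcal O(K)$ operations. Lemma 2 completes the proof. ∎

### C. Coefficients

To produce coefficients, we also run (8) on the full polynomials, at $\mathcal O(L)$ operations per iteration. This supplies $\mathbf h_n$ and the columns of $\mathbf B$. At level $T_K$, we update $\mathbf P_t\mathbf C$ by (16), at $\mathcal O(LK^{\theta-1})$ operations per job.

These additions cost $\mathcal O(LK^{\theta-2})$ per iteration. This bound also covers *R1*–*R3*, because $K<L$ and $2<\theta\le3$ imply

$$K\log^2L+K^{\theta-1}\le K^{\theta-2}(L^{3-\theta}\log^2L+L)=\mathcal O(LK^{\theta-2}). \tag{20}$$

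*Theorem 2*: Under *A1*–*A3*, with fixed constraints and a fixed weight, the exact rCLS estimate (2) can be issued at every iteration with zero delay in $\tilde{\mathcal O}(LK^{(\theta-1)/2})$ operations. The set-up costs $\mathcal O(L)$ times this bound.

*Proof*: We add $\mathbf Y_{t,T}$ to *R4* and keep the schedule of Lemma 2. Let $\sigma_0=1/\mu$, and let $T_*$ be the least power of two that is at least $\sqrt K$.

For $T_*\le T\le T_K$, represent $\mathbf F$ and $\mathbf Y$ by one admissible fraction, whose numerator has $L$ extra rows $\mathbf G$. At level $T_K$, the extra rows passed to Lemma 3 are $\mathbf P_t\mathbf C$. At lower levels, by (18), they are $\mathbf G-\mathbf B\boldsymbol\Lambda\mathbf U^\top\mathbf N$ with the argument rescaled. A job costs $\tilde{\mathcal O}(LT^{\theta-2}K)$. Per iteration, this is $\tilde{\mathcal O}(LKT^{\theta-3})$, which is within the claimed bound because $T\ge\sqrt K$.

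For $T\le T_*$, store the values of $\mathbf F$ and $\mathbf Y$ at the points $\lambda^j\sigma_0$, $0\le j<3T$. At level $T_*$, fast multipoint evaluation [23] handles each row of the numerator and denominator in $\tilde{\mathcal O}(K+T_*^2)=\tilde{\mathcal O}(K)$ operations. Dividing by the denominator at all points costs $\mathcal O(LT_*^\theta)$.

Below level $T_*$, apply (17) and (18) at each point, for a total of $\mathcal O(LT^\theta)$ operations. The parent holds the required values since $j+s<6T$.

Per iteration, the stored values thus cost $\tilde{\mathcal O}(L\sqrt K+LT_*^{\theta-1})$, which is within the claimed bound. So is (20), since $\theta-2\le(\theta-1)/2$. Record $(n,1)$ is complete at the end of iteration $n$, and (14) then gives $\mathbf w_n$ in $\mathcal O(L)$ operations. The set-up builds one record per level, as before. ∎

## V. Complexity of CLS

The CLS filter corresponds to $\sigma=0$, which is the fixed point of the rescaling $\sigma\mapsto\lambda^s\sigma$. A single value of each matrix in (13) now suffices.

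*Theorem 3*: Under *A1*–*A3*, the following hold with zero delay.

(a) For fixed or renewed constraints, the CLS output can be computed in $\mathcal O(K\log^2L+K^{\theta-1})$ operations per iteration.

(b) For fixed constraints, the CLS estimate $\mathbf w_n$ can be issued at every iteration in $\mathcal O(LK^{\theta-2})$ operations.

In each case, the set-up costs $\mathcal O(L)$ times the stated bound.

*Proof*: For (a), let *R4* be the matrix $\mathbf F_{t,T}(0)$. Compute it by (13) at level $T_K$ and by (17) at lower levels. Then $c_T=\mathcal O(T^\theta)$, and the geometric sum $\sum c_T/T$ is $\mathcal O(K^{\theta-1})$. Apply Lemma 2.

For (b), make the additions described before (20), and store $\mathbf Y_{t,T}(0)$ as well. By (13) and (18), this costs $\mathcal O(LT^{\theta-1})$ per job. The cost per iteration is $\sum_{T\le T_K}\mathcal O(LT^{\theta-2})=\mathcal O(LK^{\theta-2})$, since $\theta>2$. ∎

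Even with schoolbook matrix multiplication, part (a) costs $\mathcal O(K\log^2L+K^2)$, so the filter length enters only through its logarithm.

**TABLE I.** Order of the number of operations per iteration for shift-structured input. The CFLS and DCD-rCLS entries count multiplications, as given in [1].

| Algorithm | Delivers | Cost | Cost at $\theta=2.372$ |
|---|---|---|---|
| CFLS [3] | CLS coefficients | $K^2L$ | |
| Rank-one updates | CLS coefficients | $KL$ | |
| DCD-rCLS [4] | approximate rCLS coefficients | $KL$ | |
| Theorem 1* | rCLS output, all weights | $K\log^2L+K^{\theta-1}$ | $K\log^2L+K^{1.372}$ |
| Theorem 2* | rCLS coefficients | $LK^{(\theta-1)/2}$ | $LK^{0.686}$ |
| Theorem 3(a) | CLS output | $K\log^2L+K^{\theta-1}$ | $K\log^2L+K^{1.372}$ |
| Theorem 3(b) | CLS coefficients | $LK^{\theta-2}$ | $LK^{0.372}$ |

\*Up to a power of $\log 2K$.

## VI. Lower Bounds

In this section, we fix $3\le K\le L/2$, any $\lambda$ and $\delta$ allowed by *A2*, and any $\sigma\ge0$. The results therefore cover both filters. They hold even if all samples are known in advance.

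### A. Third Derivatives

We use two classical results; see also [20, Chs. 7, 15, and 20].

- *Baur and Strassen* [18]: If a rational function is computed with $S$ multiplications and divisions, linear operations being free, then it and all its first partial derivatives can be computed with $3S$.
- *Schönhage* [19]: The direct sum of $M$ copies of the trilinear form $\mathrm{tr}\{\mathfrak X^\top\mathfrak Y\mathfrak Z\}$ on $d\times d$ matrices has border rank at least $Md^\omega$.

Here, a tensor has border rank at most $r$ if it is a limit of tensors of rank at most $r$. The next lemma is a form of the standard argument that relates determinants to matrix multiplication [18], [20, Ch. 16].

*Lemma 4*: Let $g$ be a rational function that is regular at the origin. Suppose that an algorithm computes $g$ near the origin with at most $S$ multiplications and divisions. Then the tensor of third derivatives of $g$ at the origin has border rank at most $6S$.

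*Proof*: There are countably many computation paths, each followed on a semialgebraic set. One of these sets has an interior point, and its path computes $g$ as a rational function. Hence, some program with $3S$ multiplications and divisions computes $\nabla g$.

Fix a point at which no divisor of this program vanishes. For a product, we have

$$\nabla^2(AB)=A\nabla^2B+B\nabla^2A+\nabla A\nabla B^\top+\nabla B\nabla A^\top .$$

For a quotient $Q=A/B$, apply this identity to $A=QB$ and solve for $\nabla^2Q$. In either case, the new Hessian is a combination of earlier Hessians and two matrices of rank at most one. The Hessians of all the $\partial g/\partial\xi_i$, where the $\xi_i$ are the variables, therefore lie in the span of $6S$ such matrices. This means that the third-derivative tensor has rank at most $6S$ at the chosen point. These points are dense, so we may pass to the limit at the origin. ∎

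### B. Output

*Theorem 4*: Assume *A1*–*A3* and $3\le K\le L/2$.

(a) An algorithm that computes the outputs for $J\ge1$ frames, with one arbitrary pair $(\mathbf C,\mathbf f)$ per frame, needs at least $JL\lfloor K/3\rfloor^{\omega-1}/72$ multiplications and divisions in the worst case, set-up included. The case $J=1$ is that of fixed constraints.

(b) Suppose that the constraints are fixed and that the set-up may store arbitrary functions of them at no cost. The first $L$ iterations still need at least $K(L-K)/2$ operations in the worst case. Hence, some iteration needs at least $K/4$.

*Proof*: Number the taps from $1$ to $L$, and let $\boldsymbol\rho_i^\top$ be the $i$th row of $\mathbf C$. Take $\mathbf f=\mathbf 0$. For $n\ge1$, let $u_n=1$ if $n\equiv1\pmod L$, and let $u_n=0$ otherwise.

At time $n=lL+\nu$, with $1\le\nu\le L$, we have $\mathbf x_n=\mathbf e_\nu$. Before that time, tap $i$ has been excited $l+\mathbb 1_{i<\nu}$ times. By (1) and *A2*,

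$$\mathbf P_{n-1}=\mathrm{diag}\{\lambda^{i-n}\pi_{l+\mathbb 1_{i<\nu}}\},\qquad \pi_j=\Big(\delta+\sum_{j'=0}^{j-1}\lambda^{-1-j'L}\Big)^{-1}. \tag{21}$$

The numbers $\pi_j$ are positive and strictly decreasing. Whenever the $\nu$th entry of $\mathbf h_{n-1}$ is zero, (3) and (4) give

$$\hat y_n=\lambda^{\nu-n}\pi_l\,\boldsymbol\rho_\nu^\top(\sigma\mathbf I+\boldsymbol\Psi_{n-1})^{-1}\mathbf r_{n-1}. \tag{22}$$

*Part (a).* Let $d=\lfloor K/3\rfloor$ and $M=\lfloor(L-K)/(3d)\rfloor$. Since $3d\le K\le L-K$, we have $M\ge(L-K)/(6d)\ge L/(12d)$. Split $\mathbb R^K$ into parts of dimensions $d$, $d$, and $K-2d$.

For each frame, take $d\times d$ matrices of new variables $\mathfrak X_b,\mathfrak Y_b,\mathfrak Z_b$, $b=1,\dots,M$. The first $K$ rows of that frame's constraint matrix are $\boldsymbol\rho_i=\lambda^{-i/2}\mathbf e_i$, which ensures full rank. They are followed by $M$ groups of $3d$ rows, and any remaining rows are zero. With $i$ denoting the position of a row, group $b$ consists of:

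1. the rows $\lambda^{-i/2}(\mathbf e_j,\mathfrak Y_b^\top\mathbf e_j,\mathbf 0)$ for $j=1,\dots,d$;
2. then, for $j=1,\dots,d$ in turn, the $\mathfrak Z$-row $(\mathbf 0,\mathfrak Z_b\mathbf e_j,\mathbf 0)$ followed by the $\mathfrak X$-row $(\mathfrak X_b\mathbf e_j,\mathbf 0,\mathbf 0)$.

An entry of $\mathbf h_n$ changes only when its tap is excited, and it is then an affine function of $y_n$ with nonzero slope. We can thus fix the $y_n$ so that the entry at each $\mathfrak Z$-row equals minus the number of excitations of that tap, while all other entries remain zero.

Let $\nu$ be the position of the $\mathfrak X$-row $(b,j)$, and let $n=lL+\nu$. Then $\mathbf r_{n-1}=(\mathbf 0,\tilde{\mathfrak Z}_b\mathbf e_j,\mathbf 0)$, where

$$\tilde{\mathfrak Z}_b\mathbf e_j=\sum_{b',j'}\big(l+\mathbb 1_{(b',j')\le(b,j)}\big)\mathfrak Z_{b'}\mathbf e_{j'} \tag{23}$$

and pairs are ordered lexicographically.

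Expand $\sigma\mathbf I+\boldsymbol\Psi_{n-1}$ in the variables, using (21). Its constant term is $\mathbf M_0=\mathrm{diag}\{\eta_1\mathbf I_d,\eta_2\mathbf I_{K-d}\}$ with $\eta_1,\eta_2>0$. The $(1,2)$ block of its linear term $\mathbf M_1$ is $\lambda^{-n}\tilde{\mathfrak Y}_b$, where

$$\tilde{\mathfrak Y}_b=\sum_{b'}\pi_{l+\mathbb 1_{b'\le b}}\,\mathfrak Y_{b'} . \tag{24}$$

The inverse is $\mathbf M_0^{-1}-\mathbf M_0^{-1}\mathbf M_1\mathbf M_0^{-1}$ plus terms of degree at least two. Hence, (22) becomes

$$\hat y_n=-\kappa_n(\mathfrak X_b\mathbf e_j)^\top\tilde{\mathfrak Y}_b\tilde{\mathfrak Z}_b\mathbf e_j+\text{terms of degree at least four},$$

with a constant $\kappa_n>0$.

Put $\tilde{\mathfrak X}_b\mathbf e_j=-\kappa_n\mathfrak X_b\mathbf e_j$, and let $g$ be the sum of the outputs at all $\mathfrak X$-rows of all frames. The cubic term of $g$ is

$$\sum_{\text{frames}}\ \sum_{b=1}^M\mathrm{tr}\{\tilde{\mathfrak X}_b^\top\tilde{\mathfrak Y}_b\tilde{\mathfrak Z}_b\}. \tag{25}$$

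An $m\times m$ matrix with entries $c$ on and below the diagonal and $c'$ above it has determinant $c(c-c')^{m-1}$. The maps (23) and (24) have this form, with $(c,c')=(l+1,l)$ and $(\pi_{l+1},\pi_l)$, respectively. All three changes of variables are therefore invertible.

It follows that (25) is isomorphic to a direct sum of $JM$ matrix products. It is also the restriction of the third-derivative tensor of $g$ at the origin to the $\mathfrak X$, $\mathfrak Y$, and $\mathfrak Z$ directions. Restriction does not raise border rank. If the algorithm uses at most $S$ multiplications and divisions, Lemma 4 and Schönhage's inequality give

$$6S\ge JMd^\omega\ge JLd^{\omega-1}/12 .$$

*Part (b).* Use one frame. Keep the first $K$ rows as above, and leave the $K(L-K)$ other entries of $\mathbf C$ free. Let $\mathbf y=[y_1,\dots,y_K]^\top$ vary, and set $y_n=0$ for $n>K$. For $K<n\le L$, we have

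$$\mathbf r_{n-1}=-\pi_1\sum_{i\le K}\lambda^{-1-i/2}y_i\mathbf e_i .$$

By (22), $[\hat y_{K+1},\dots,\hat y_L]^\top=\mathbf Q\mathbf y$, where

$$Q_{n,i}=-\frac{\pi_0\pi_1\lambda^{-1-i/2}}{\sigma+\lambda^{-n}\pi_1}\,C_{n,i}+\text{higher-order terms in the free entries}.$$

By the inverse function theorem, the matrices $\mathbf Q$ that occur fill an open subset of $\mathbb R^{K(L-K)}$.

Suppose that the $L$ iterations always take at most $S$ operations. For each $\mathbf C$, some computation path is followed for an open set of $\mathbf y$. This path is a program with at most $S$ arithmetic steps that computes $\mathbf y\mapsto\mathbf Q\mathbf y$. At most $2S$ of its operands are numbers other than entries of $\mathbf y$ and earlier results. An output that is itself a stored number must be zero, because it is linear in $\mathbf y$.

Apart from the values of these $2S$ numbers, there are finitely many such programs. For each one, $\mathbf Q$ is a semialgebraic function of the values, wherever it is defined, so its image has dimension at most $2S$. Finitely many such images cover an open set only if $2S\ge K(L-K)$. ∎

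Letting $\theta$ decrease to $\omega$ in Theorems 1 and 3(a), and taking $J=1$ or $J\to\infty$ in Theorem 4(a), gives the following result.

*Corollary*: Assume *A1*–*A3*, and let $K\to\infty$ with $2K\le L\le K^{c}$ for a constant $c$. For CLS, and for rCLS with any weight:

- with fixed constraints, the optimal cost of the set-up and the first $L$ outputs is $LK^{\omega-1+o(1)}$;
- with renewed constraints, the optimal worst-case cost per iteration of zero-delay filtering is $K^{\omega-1+o(1)}$.

In particular, $K^{1+o(1)}$ operations per output suffice in these settings if and only if $\omega=2$.

## VII. Conclusion

On a tapped delay line, exact constrained least-squares filtering does not require order $KL$ operations per sample. The shift structure confines the coming updates to subspaces known in advance. As a result, the output can be computed at a cost that is polylogarithmic in the filter length and subquadratic in the number of constraints. In the settings of the corollary, the exponent of $K$ is exactly $\omega-1$ for every weight, so relaxing the constraints does not lower it.

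The results concern exact arithmetic and a single input channel. Recursion (7) is known to be sensitive to rounding, and we have proved nothing about finite precision or about the sizes at which the new algorithms become competitive. For fixed constraints with a free set-up, our bounds leave the exponent between $1$ and $\omega-1$. We also do not know whether the costs of issuing the whole coefficient vector are optimal.

## References

[1] R. Arablouei and K. Doğançay, "Performance analysis of linear-equality-constrained least-squares estimation," arXiv preprint, Aug. 2014.

[2] O. L. Frost III, "An algorithm for linearly constrained adaptive array processing," *Proc. IEEE*, vol. 60, 1972.

[3] L. S. Resende, J. M. T. Romano, and M. G. Bellanger, "A fast least-squares algorithm for linearly constrained adaptive filtering," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[4] R. Arablouei and K. Doğançay, "Reduced-complexity constrained recursive least-squares adaptive filtering algorithm," *IEEE Trans. Signal Process.*, vol. 60, 2012.

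[5] L. J. Griffiths and C. W. Jim, "An alternative approach to linearly constrained adaptive beamforming," *IEEE Trans. Antennas Propag.*, vol. 30, 1982.

[6] M. L. R. de Campos, S. Werner, and J. A. Apolinário, Jr., "Constrained adaptation algorithms employing Householder transformation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[7] L. Ljung, M. Morf, and D. Falconer, "Fast calculation of gain matrices for recursive estimation schemes," *Int. J. Control*, vol. 27, 1978.

[8] J. M. Cioffi and T. Kailath, "Fast, recursive-least-squares transversal filters for adaptive filtering," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 32, 1984.

[9] K. Maouche and D. T. M. Slock, "The fast subsampled-updating stabilized fast transversal filter (FSU SFTF) RLS algorithm for adaptive filtering," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[10] G. S. Ammar and W. B. Gragg, "Superfast solution of real positive definite Toeplitz systems," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

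[11] M. J. Fischer and L. J. Stockmeyer, "Fast on-line integer multiplication," *J. Comput. Syst. Sci.*, vol. 9, 1974.

[12] W. G. Gardner, "Efficient convolution without input-output delay," *J. Audio Eng. Soc.*, vol. 43, 1995.

[13] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," in *Proc. STOC*, 2015.

[14] P. Sankowski and M. Mucha, "Fast dynamic transitive closure with lookahead," *Algorithmica*, vol. 56, 2010.

[15] J. van den Brand, D. Nanongkai, and T. Saranurak, "Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds," in *Proc. FOCS*, 2019.

[16] W. Zhou, G. Labahn, and A. Storjohann, "Computing minimal nullspace bases," in *Proc. ISSAC*, 2012.

[17] G. Labahn, V. Neiger, and W. Zhou, "Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix," *J. Complexity*, vol. 42, 2017; arXiv:1607.04176.

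[18] W. Baur and V. Strassen, "The complexity of partial derivatives," *Theor. Comput. Sci.*, vol. 22, 1983.

[19] A. Schönhage, "Partial and total matrix multiplication," *SIAM J. Comput.*, vol. 10, 1981.

[20] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[21] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," in *Proc. SODA*, 2025.

[22] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, Oct. 2026.

[23] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. Cambridge Univ. Press, 2013.
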